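# Locking in Time: The Exact Order of Space-Time Finite Elements on Transversal Meshes for Parabolic Optimal Control Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the order of convergence of the method that treats a parabolic optimality system like an elliptic boundary value problem, using continuous Lagrange elements of degree $k$ on a simplicial mesh of the space-time cylinder. We consider the heat equation with Neumann conditions on a convex polytope, and quasi-uniform meshes that are *transversal*. This holds if no interior facet is nearly horizontal, and it can be achieved by slightly moving the vertices of any quasi-uniform mesh. On every such family of meshes, the order for smooth solutions in $L^\infty(0,T;L^2(\Omega))$ is exactly $k+k/(2k+1)$. This is $4/3$ for linear and $12/5$ for quadratic elements. The order $k+1$ also fails in $L^2(Q)$ on every such family, and time-upwind stabilization with parameters of the usual size does not restore it. For a fixed Tikhonov parameter and sufficiently fine meshes, the upper bound carries over to control-constrained problems with sufficiently regular state and adjoint state. A smoothed projection formula adds an error of the size of the smoothing parameter. The lower bounds for the Galerkin method carry over to the control in an example without active constraints. For one explicit mesh we compute the leading term of the error.

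## 1 Introduction

The optimality system of a parabolic control problem couples an equation running forward in time with one running backward, so it cannot be solved by time stepping alone. Neitzel, Prüfert, and Slawig [11] observed that it is equivalent to an elliptic problem on the space-time cylinder $Q$. They smoothed the projection formula, triangulated $Q$, and solved the system with a standard finite element code. In this paper we ask whether this approach has the accuracy of an elliptic discretization, i.e. whether elements of degree $k$ approximate the control with order $k+1$.

For the state equation, Steinbach [15] proved stability in a mesh-dependent norm and error estimates for the spatial gradient. Langer, Steinbach, Tröltzsch, and Yang [9] extended this to unconstrained control problems. They proved first order for linear elements, and observed nearly second order in $L^2(Q)$ on refinements of a structured mesh. Stevenson and Westerdiep [16] showed that the method is not uniformly stable in the natural parabolic norm. Time-upwind variants are studied in [7], [8], and tensor-product schemes with other test spaces in [1], [10]. The elliptic duality argument does not apply, because the dual solution has only one time derivative in $L^2(Q)$. To our knowledge, the true order on unstructured meshes has not been determined.

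We determine it for quasi-uniform transversal meshes (Definition 2.1), for every degree $k$ and every space dimension. The order is

$$r_k:=k+\frac{k}{2k+1}.$$

For $h$ small, every smooth solution has an error of at most $Ch^{r_k}$ in $L^\infty(0,T;L^2(\Omega))$ (Corollary 4.2). On each of these meshes, the solution $t^{k+1}$ has an error of at least $ch^{r_k}$ (Theorem 4.3). In $L^2(Q)$, the order lies between $r_k$ and $k+2k/(2k+1)$ on every transversal family, and the value $r_k$ occurs (Theorem 4.5). Section 5 transfers these bounds to the control.

The cause is a locking effect. If the facets are inclined, a finite element function cannot deviate from a polynomial in $t$ without acquiring a spatial gradient. The discrete Laplacian therefore contains a hidden term of size $h^{2k}\partial_t^{2k+2}$. This term dominates $\partial_t$ on time scales below

$$\ell:=h^{2k/(2k+1)}.$$

The method thus behaves like a scheme with time step $\ell\gg h$, and its error is $\ell^{k+1}=h^{r_k}$.

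Locking for anisotropic diffusion on non-aligned meshes is classical, cf. Babuška and Suri [2]. So is the loss of order of Galerkin methods for first order equations, cf. Dupont [3]. Our proofs use superapproximation as in [12], exponential weights as in [6], and a duality argument with absorption as in [13]. The new ingredients are an inverse inequality on the scale $\ell$ and the test function that gives the lower bound.

We do not treat locally refined meshes, or meshes with extended horizontal interfaces. The latter include those obtained by repeated regular refinement of a coarse mesh, so our results do not contradict the experiments in [9].

Section 2 introduces the problem and the meshes, and Section 3 contains the inverse inequality. We study the state equation in Section 4 and the control problem in Section 5. Section 6 works out an example.

## 2 Problem formulation

Let $\Omega\subset\mathbb R^N$, $N\ge1$, be a bounded convex polytope and $Q=\Omega\times(0,T)$. Let $c_0,\kappa>0$ and $f,y_d\in L^2(Q)$. We consider

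$$\min\ \tfrac12\|y-y_d\|^2+\tfrac\kappa2\|u\|^2$$

subject to

$$y_t-\Delta y+c_0y=u+f\ \text{ in }Q,\qquad \vec n\cdot\nabla y=0\ \text{ on }\partial\Omega\times(0,T),\qquad y(0)=0 .$$

We call this problem (P). It is called (P$_{con}$) if $u_a\le u\le u_b$ is imposed in addition, where $u_a<u_b$ belong to $L^\infty(Q)$.

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(Q)$, and $\|\cdot\|_{\infty,2}$ for the norm of $L^\infty(0,T;L^2(\Omega))$. For $\omega\subset Q$ and an interval $I$, the norms $\|\cdot\|_\omega$ and $\|\cdot\|_I$ are those of $L^2(\omega)$ and $L^2(Q\cap(\Omega\times I))$. The symbol $\nabla$ is the spatial gradient. The symbol $D^j$ collects all space-time derivatives of order $j$, taken elementwise for piecewise smooth functions.

### 2.1 Optimality system

Let $A=-\Delta+c_0$ with Neumann conditions. Since $\Omega$ is convex, $\|v\|_{H^2(\Omega)}\le C\|Av\|_{L^2(\Omega)}$ on the domain of $A$, cf. [4, Chapter 3]. Hence the solution operator $S$ of the state equation is bounded from $L^2(Q)$ to

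$$H^{2,1}(Q)=L^2(0,T;H^2(\Omega))\cap H^1(0,T;L^2(\Omega)).$$

Its adjoint $S^*$ solves the same equation backward in time. The optimal solution is characterized by

$$y=S(u+f),\qquad p=S^*(y-y_d),\qquad u=\mathbb P\{-p/\kappa\},\tag{2.1}$$

cf. [17]. Here $\mathbb P$ is the pointwise projection onto $[u_a,u_b]$ for (P$_{con}$), and the identity for (P).

### 2.2 Space-time discretization

Given a conforming simplicial mesh of $Q$, let $V_h$ be the space of continuous piecewise polynomials of degree $k\ge1$, with Lagrange interpolation operator $I_h$. Let $V_h^0$ and $V_h^T$ be the subspaces of functions vanishing at $t=0$ and $t=T$, respectively. Put

$$b(w,v):=(w_t,v)+(\nabla w,\nabla v)+c_0(w,v).$$

If $w(0)=0$, then $b(w,w)\ge\|\nabla w\|^2+c_0\|w\|^2$. Hence each $y\in H^1(Q)$ with $y(0)=0$ has a unique Galerkin approximation $G_hy\in V_h^0$, defined by

$$b(y-G_hy,v)=0\quad\text{for all }v\in V_h^0 .$$

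We set $S_h:=G_hS$. Reversing time, we obtain operators $\tilde G_h$ and $\tilde S_h:=\tilde G_hS^*$ with values in $V_h^T$. The discrete optimality system is

$$y_h=S_h(u_h+f),\qquad p_h=\tilde S_h(y_h-y_d),\qquad u_h=\mathbb P\{-p_h/\kappa\}.\tag{2.2}$$

This is the approach of [11], in the form analyzed for (P) in [9]. The control is eliminated as in [5], and all integrals are evaluated exactly.

### 2.3 Transversal meshes

**Definition 2.1.** Fix $\sigma\in(0,1)$. A mesh is *quasi-uniform* of size $h$ if each simplex contains a ball of radius $\sigma h$ and has diameter at most $h/\sigma$. A facet is *inclined* if $t$ varies by at least $\sigma h$ on it. A quasi-uniform mesh is *transversal* if any two simplices with a common facet are joined by a chain of at most $1/\sigma$ simplices in which consecutive members share an inclined facet.

Thus horizontal facets are allowed, provided that they can be bypassed in a bounded number of steps. The definition is invariant under time reversal.

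**Lemma 2.2.** *Let a quasi-uniform mesh with small $h$ be given. There are $\delta_0,c>0$, depending only on $\sigma$ and $N$, with the following property. Assign a number $\delta_a\in(0,\delta_0]$ to each vertex $a$ with $0<t_a<T$. Then these vertices can be moved in time, each by at most $\delta_ah$, so that:*

*(i) the mesh remains quasi-uniform, with a constant depending only on $\sigma$;*

*(ii) $t$ varies on each interior facet by at least $ch\min\delta_a$, where the minimum is taken over the vertices of the facet with $0<t_a<T$.*

*In particular, the choice $\delta_a=\delta_0$ gives a transversal mesh.*

*Proof.* Keep the vertices at $t=0$ and $t=T$ fixed, and treat the others one after another. The number of neighbors of a vertex is bounded. Hence some shift in $[0,\delta_ah]$ separates $a$ in time by $c\delta_ah$ from all neighbors that are already fixed. This gives (ii).

The piecewise linear interpolant $\phi$ of the shifts satisfies $|D\phi|\le C\delta_0$ and vanishes at $t=0,T$. For small $\delta_0$, the map $(x,t)\mapsto(x,t+\phi)$ is therefore a homeomorphism of $\bar Q$ that is affine and close to the identity on each simplex. This gives (i). □

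From now on the mesh is transversal and $h\le h_0$. The positive constants $h_0,c,C$ depend only on $\Omega,T,c_0,k,\sigma$, and in Section 5 also on $\kappa$. Further dependencies are shown by subscripts.

## 3 The effective time step

We will repeatedly use

$$h^k=\ell^{k+1/2},\qquad h/\ell\to0\quad\text{as }h\to0 .$$

For a simplex $K$, we denote by $\omega_K$ a neighborhood of $K$ in $Q$ of diameter at most $Ch$. For an interval $I$, we denote by $I^+$ its $Ch$-neighborhood. Both may be enlarged from line to line. We also fix the polynomial

$$q(t):=t^{k+1}/(k+1)! .$$

### 3.1 An inverse inequality

**Lemma 3.1.** *For every $v\in V_h$ there is $\tilde v\in C^\infty(\bar Q)$ with*

$$\|D^j(v-\tilde v)\|_K\le Ch^{1-j}\|\nabla v\|_{\omega_K},\qquad 0\le j\le k+1 .$$

*In particular, $\|\partial_t^{k+1}\tilde v\|_K\le Ch^{-k}\|\nabla v\|_{\omega_K}$.*

*Proof.* Let $v_K$ be the polynomial that equals $v$ on $K$. Put $\pi_K(t):=v_K(x_K,t)$, where $(x_K,t_K)$ is the barycenter of $K$. Fix $K$ and let $\mu:=h\|\nabla v\|_{L^\infty(\omega_K)}$.

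For all $K'$ near $K$, equivalence of norms for polynomials gives $|v_{K'}-\pi_{K'}|\le C\mu$ within distance $Ch$ of $K$. If $K'$ and $K''$ share an inclined facet, continuity of $v$ yields $|\pi_{K'}-\pi_{K''}|\le C\mu$ on an interval of length $\sigma h$. Since both are polynomials, the same bound holds for $|t-t_K|\le Ch$.

Every $K'$ near $K$ is reached from $K$ by crossing a bounded number of facets; it suffices to follow a generic segment in the convex set $Q$. By transversality, inclined facets are enough. Consequently $|v_K-\pi_{K'}|\le C\mu$ on $K$.

Take a smooth partition of unity $(\phi_{K'})$ on $\bar Q$, with $\phi_{K'}$ supported within distance $h$ of $K'$ and $|D^j\phi_{K'}|\le Ch^{-j}$. Put $\tilde v:=\sum\phi_{K'}\pi_{K'}$. On $K$ we have $v-\tilde v=\sum\phi_{K'}(v_K-\pi_{K'})$, so that $|D^j(v-\tilde v)|\le Ch^{-j}\mu$. An inverse estimate converts this into the stated $L^2$ bound. □

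**Lemma 3.2.** *Let $v\in V_h$, and let $I\subset(0,T)$ be an interval of length $d\ge\ell$. Then*

$$\sum_{j=0}^k\ell^j\|D^jv\|_I\le C\big(\|v\|_I+\ell^{1/2}\|\nabla v\|_{I^+}\big),\tag{3.1}$$

$$c\,d^{k+3/2}\le\|q-v\|_I+Cd^{k+1}h^{-k}\|\nabla v\|_{I^+}.\tag{3.2}$$

*The constants involve only the part of the mesh near $\Omega\times I$.*

*Proof.* For $j\le k+1$ we have $\ell^jh^{1-j}\le\ell^{k+1}h^{-k}=\ell^{1/2}$. The one-dimensional interpolation inequality gives

$$\ell^j\|\partial_t^j\tilde v\|_I\le C\big(\|\tilde v\|_I+\ell^{k+1}\|\partial_t^{k+1}\tilde v\|_I\big).$$

With Lemma 3.1, this proves (3.1) for pure time derivatives. Every other derivative of order $j$ is bounded on $K$ by $Ch^{1-j}\|\nabla v\|_K$.

For (3.2), consider the functions on $\Omega\times I$ that are polynomials of degree $k$ in $t$ with coefficients in $L^2(\Omega)$. The $L^2$ distance of $q$ from this space is $cd^{k+3/2}$. By Taylor's formula and Lemma 3.1, the distance of $v$ is at most $Cd^{k+1}h^{-k}\|\nabla v\|_{I^+}$. □

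Inequality (3.1) bounds time derivatives in terms of $\ell$, where the usual inverse inequality has $h$. Inequality (3.2) says that any good approximation of $q$ has a spatial gradient of size $h^k$.

### 3.2 Weights and interpolation

Let $M\ge1$ and $d:=M\ell\le T$. We use the weights

$$\rho(t)=\exp(-t/d),\qquad \rho(t)=\exp((t-T)/d),\qquad \rho(t)=1/\cosh((t-t_0)/d).$$

They satisfy $|\rho^{(j)}|\le Cd^{-j}\rho$ for $j\le k+1$, and $\int_0^T\rho\,dt\le Cd$. We write $\|v\|_\rho^2:=(\rho v,v)$ and $\|v\|_{1/\rho}^2:=(v/\rho,v)$.

**Lemma 3.3.** *Let $w=\alpha q-v$ with $v\in V_h$ and $\alpha\in\{0,1\}$. Let $\Phi=\Phi(t)$ satisfy $\Phi^{(k+1)}=\rho$. Put*

$$\varphi:=\rho w-\alpha\Phi,\qquad \xi:=\varphi-I_h\varphi,\qquad W:=\ell^{-1/2}\|w\|_\rho+\|\nabla w\|_\rho+\alpha h^kd^{1/2}.$$

*Then, with $C$ independent of $M$,*

$$\sum_{j=0}^k\ell^{j-1/2}\|D^jw\|_\rho\le CW,\qquad h^{-1}\|\xi\|_{1/\rho}+\|D\xi\|_{1/\rho}\le CM^{-1}W.\tag{3.3}$$

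*Proof.* Divide $(0,T)$ into intervals $I$ of length between $\ell$ and $2\ell$. On each $I^+$, the weight varies by a bounded factor. Let $\pi\in V_h$ be a Taylor polynomial of $q$ of degree $k$ at a point of $I$. Then $\ell^{j-1/2}|(q-\pi)^{(j)}|\le Ch^k$ on $I$. We apply (3.1) to $\alpha\pi-v$, square, multiply by the weight, and sum over $I$. This gives the first estimate.

On each simplex we have $\rho D^{k+1}w=\alpha D^{k+1}\Phi$. The leading term in Leibniz' formula therefore cancels, and

$$h^k|D^{k+1}\varphi|\le C\rho\sum_{j=0}^kh^kd^{j-k-1}|D^jw|\le CM^{-1}\rho\sum_{j=0}^k\ell^{j-1/2}|D^jw| .$$

The second estimate follows from the first, the interpolation estimate in the maximum norm, and norm equivalence for the polynomials $D^jw$. □

**Lemma 3.4.** *There is a linear operator $\Pi:L^2(Q)\to V_h^0$ such that, whenever $z(0)=0$ and the right-hand side is finite,*

$$h^{-1}\|z-\Pi z\|_K+\|D(z-\Pi z)\|_K\le C\Big(\min\{\|\nabla z\|_{\omega_K},\,h\|D\nabla z\|_{\omega_K}\}+h^k\|\partial_t^{k+1}z\|_{\omega_K}\Big).$$

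*Proof.* Define each nodal value by means of the $L^2$-dual basis on an adjacent simplex, and set the values at $t=0$ to zero. This operator is local and $L^2$-stable. On $K$ it reproduces polynomials of degree $k$, provided that they vanish at $t=0$ if $K$ touches this plane. It thus suffices to find such a polynomial $\pi$ for which $z-\pi$ obeys the bound on $\omega_K$.

We take $\omega_K$ to be a convex cylinder. Let $\pi(t)$ be the Taylor polynomial of the spatial mean of $z$ at the lower end of $\omega_K$. The inequality of Poincaré and Taylor's formula give

$$\|z-\pi\|_{\omega_K}\le C\big(h\|\nabla z\|_{\omega_K}+h^{k+1}\|\partial_t^{k+1}z\|_{\omega_K}\big).$$

The one-dimensional interpolation inequality then bounds $\partial_t(z-\pi)$. This proves the estimate with the first entry of the minimum.

For the second entry, apply the same argument to $z-a\cdot x$, where $a$ is the mean of $\nabla z$ over $\omega_K$. If $K$ touches $t=0$, take $a=0$ and use $\|\nabla z\|_{\omega_K}\le Ch\|\partial_t\nabla z\|_{\omega_K}$. □

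## 4 Order of convergence: the state equation

### 4.1 The upper bound

We work with the norm

$$|||v|||:=\sup_{I\subset(0,T),\ |I|=\ell}\Big(\ell^{-1/2}\|v\|_I+\|\nabla v\|_I+\ell^{1/2}\|v_t\|_I\Big).$$

It satisfies $\|v\|_{\infty,2}\le|||v|||$.

**Theorem 4.1.** *On transversal meshes with $h\le h_0$, every $y\in H^1(Q)$ with $y(0)=0$ satisfies*

$$|||y-G_hy|||\le C\inf_{v\in V_h^0}|||y-v||| .$$

*Proof.* Since $G_h$ is a projection onto $V_h^0$, it suffices to assume $|||y|||=1$ and to show $|||e|||\le C$, where $w:=G_hy$ and $e:=y-w$. We will choose a small $\delta$, then a large $M$, and finally $h_0$. Constants without subscripts are independent of $\delta$ and $M$. With $d=M\ell$, put

$$[v]:=\sup_{I\subset(0,T),\ |I|=d}\|v\|_I,\qquad E:=\ell^{-1/2}[e].$$

*Step 1: weighted energy estimates.* We apply Lemma 3.3 with $\alpha=0$ and test with $v=I_h(\rho w)=\rho w-\xi\in V_h^0$. This yields

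$$\|\nabla w\|_\rho^2-\tfrac12(\rho'w,w)\le b(w,\rho w)=b(w,\xi)+b(y,v).$$

Assume $h\ell^{-1/2}\le M^{-1}$. Then (3.3) gives

$$|b(w,\xi)|\le CM^{-1}W\big(h\ell^{-1/2}W+\|\nabla w\|_\rho\big)\le\tfrac14\|\nabla w\|_\rho^2+CM^{-2}W^2 .$$

Since $|||y|||=1$, we also have

$$|b(y,v)|\le C_M\big(\ell^{-1/2}\|v\|_{1/\rho}+\|\nabla v\|_{1/\rho}\big)\le C_MW\le M^{-2}W^2+C_M .$$

Now $W^2\le2Md^{-1}\|w\|_\rho^2+2\|\nabla w\|_\rho^2$. For large $M$ we conclude that

$$\tfrac12\|\nabla w\|_\rho^2-\tfrac12(\rho'w,w)\le\tfrac1{4d}\|w\|_\rho^2+C_M .$$

For $\rho=\exp(-t/d)$, the second term on the left equals $\frac1{2d}\|w\|_\rho^2$. Hence $W\le C_M$, and (3.3) gives

$$\ell^{-1/2}\|e\|_{(0,2\ell)}+\|\nabla e\|_{(0,2\ell)}+\ell^{1/2}\|e_t\|_{(0,2\ell)}\le C_M.\tag{4.1}$$

The weights $1/\cosh((t-t_0)/d)$ with $t_0\in[0,T]$ give $[\nabla w]\le Cd^{-1/2}[w]+C_M$. Together with (3.1), this implies

$$[\nabla e]\le CM^{-1/2}E+C_M,\qquad \ell^{1/2}[e_t]\le CE+C_M.\tag{4.2}$$

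*Step 2: a dual problem.* Fix $I\subset(0,T)$ with $|I|=d$. Divide it into equal intervals $I'$ of length between $\delta\ell/2$ and $\delta\ell$. Let $\beta_{I'}\in C_c^\infty(I')$ be scaled copies of one nonnegative function with mean value one. Put

$$e_{I'}:=\frac1{|I'|}\int_{I'}\beta_{I'}e\,dt,\qquad g:=\sum_{I'}\beta_{I'}e_{I'},\qquad \nu^2:=\sum_{I'}|I'|\,\|e_{I'}\|^2_{L^2(\Omega)} .$$

Then

$$(e,g)=\nu^2,\qquad \|\partial_t^jg\|\le C_\delta\ell^{-j}\nu\ \ (0\le j\le k),\qquad \|e\|_I\le\nu+\delta\ell\|e_t\|_I.\tag{4.3}$$

Let $z:=S^*g$, that is, $z(t)=\int_t^\infty\exp(-(s-t)A)g(s)\,ds$. It vanishes after $I$, and $\|z\|_{\infty,2}\le Cd^{1/2}\nu$. The Fourier transform in $t$ shows that

$$\|\partial_t^{j+1}z\|+\|A\partial_t^jz\|\le C_\delta\ell^{-j}\nu,\qquad 0\le j\le k .$$

In particular, $\|\nabla z_t\|^2\le\|z_t\|\,\|Az_t\|\le C_\delta\ell^{-1}\nu^2$. The function

$$\zeta:=h|D\nabla z|+h^k|\partial_t^{k+1}z|$$

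therefore satisfies $\|\zeta\|\le C_\delta\ell^{1/2}\nu$.

If $t$ lies a distance $s>0$ before $I$, then $z_t=Az$. Moreover, $\|A^\gamma z(t)\|_{L^2(\Omega)}\le C_\gamma s^{-\gamma}d^{1/2}\nu$ by the spectral theorem. We use this for $\gamma=1,\,3/2,\,k+1$. On an interval of length $d$ at distance $jd$ before $I$, where $j\ge1$, the norm of $\zeta$ is then at most $C(h/j+\ell^{1/2}j^{-3/2})\nu$. Since $h|\log h|\le\ell^{1/2}$ for small $h$, the translates $I_j=I-jd$, $j\ge0$, satisfy

$$\sum_j\|\zeta\|_{I_j}\le C_\delta\ell^{1/2}\nu.\tag{4.4}$$

*Step 3: absorption.* Let $\chi(t)$ satisfy $\chi(0)=0$, $\chi=1$ for $t\ge\ell$, and $|\chi^{(j)}|\le C\ell^{-j}$. Put $z_h:=\Pi(\chi z)$. As $e(0)=0$ and $z(T)=0$, we have

$$\nu^2=(e,g)=b(e,z)=b(e,z-z_h).$$

First consider the simplices with $\omega_K\subset\{t>\ell\}$. By Lemma 3.4 and (4.4), they contribute at most

$$C_\delta\ell^{1/2}\nu\,\big(h[e_t]+h[e]+[\nabla e]\big).$$

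For the other simplices we have $\omega_K\subset\{t<2\ell\}$. There, Step 2 gives

$$\|z\|_{(0,2\ell)}\le C_M\ell\nu,\qquad \|\nabla z\|^2_{(0,2\ell)}\le\|z\|_{(0,2\ell)}\|Az\|\le C_{\delta,M}\ell\nu^2,$$

and $h^k\|\partial_t^{k+1}(\chi z)\|_{(0,2\ell)}\le C_{\delta,M}\ell^{1/2}\nu$. We split $z-z_h=(1-\chi)z+(\chi z-z_h)$ and use the first entry of the minimum in Lemma 3.4. On the union of these simplices, the norms of $\ell^{-1/2}(z-z_h)$ and $\nabla(z-z_h)$ are then at most $C_{\delta,M}\ell^{1/2}\nu$. By (4.1), their contribution to $b(e,z-z_h)$ has the same bound.

We divide by $\nu$, insert the result into (4.3), and take the supremum over $I$. With (4.2) we obtain

$$E\le\big(C\delta+C_\delta M^{-1/2}+C_\delta h\ell^{-1/2}\big)E+C_{\delta,M}.$$

Choosing $\delta$, $M$, and $h_0$ in this order makes the bracket smaller than $1/2$. Hence $E\le C$, and (4.2) gives $|||e|||\le C$. □

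**Corollary 4.2.** *Let the mesh be transversal, $h\le h_0$, and $y(0)=0$. If $1\le m\le k$ and $y\in H^{m+1}(Q)$ with $\|D^{m+1}y\|_{\infty,2}<\infty$, then*

$$\|y-G_hy\|_{\infty,2}\le|||y-G_hy|||\le Ch^{m+k/(2k+1)}\|D^{m+1}y\|_{\infty,2}.\tag{4.5}$$

*If only $y\in H^{2,1}(Q)$, then*

$$|||y-G_hy|||\le Ch^{k/(2k+1)}\|y\|_{H^{2,1}(Q)}.\tag{4.6}$$

*Proof.* The Scott–Zhang interpolant $v\in V_h^0$, cf. [14], satisfies

$$h^{-1}\|y-v\|_I+\|D(y-v)\|_I\le Ch^m\|D^{m+1}y\|_{I^+}.$$

For $|I|=\ell$, the right-hand side is at most $Ch^m\ell^{1/2}\|D^{m+1}y\|_{\infty,2}$. This proves (4.5).

For (4.6), let $\|y\|_{H^{2,1}(Q)}=1$. Expand $y$ in the functions $\sin((n+\frac12)\pi t/T)$, and let $y_\ell$ be the part with frequencies at most $1/\ell$. Then

$$\|y-y_\ell\|\le\ell,\qquad \|\partial_t(y-y_\ell)\|\le1,\qquad \|\partial_t^{k+1}y_\ell\|\le\ell^{-k}.$$

The inequality $\|\nabla v\|^2\le C\|v\|\,\|v\|_{L^2(0,T;H^2(\Omega))}$ gives $\|\nabla(y-y_\ell)\|\le C\ell^{1/2}$ and $\|D\nabla y_\ell\|\le C\ell^{-1/2}$. Lemma 3.4 now yields $|||y-\Pi y_\ell|||\le C\ell^{1/2}$. □

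### 4.2 The lower bound

The lower bound also covers time-upwind schemes of the type used in [7], [8]. In these schemes, $y_h\in V_h^0$ and the error $e=y-y_h$ satisfy

$$b(e,v)+b_\theta(e,v)=0\quad\text{for all }v\in V_h^0,\qquad b_\theta(e,v):=\sum_K\theta_K\int_K(e_t-\Delta e+c_0e)\,v_t\,dxdt.\tag{4.7}$$

We assume $0\le\theta_K\le\Theta h$ for $k=1$ and $0\le\theta_K\le\Theta h^2$ for $k\ge2$, with a fixed $\Theta$ on which the constants may depend. The choice $\theta_K=0$ gives $y_h=G_hy$.

**Theorem 4.3.** *Let $y=q$. On every transversal mesh with $h\le h_0$, every solution of (4.7) satisfies*

$$\|y-y_h\|_{\infty,2}\ge c\,h^{k+k/(2k+1)},\qquad \|y-y_h\|\ge c\,h^{k+2k/(2k+1)} .$$

*Proof.* Let $\rho=\exp((t-T)/d)$ with $d=M\ell$. We show that $\|e\|_\rho\ge\eta\ell^{k+3/2}$ for suitable constants $M$ and $\eta\in(0,1)$. Both claims then follow, because $\|e\|_\rho\le d^{1/2}\|e\|_{\infty,2}$ and $\|e\|_\rho\le\|e\|$.

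Suppose that $\|e\|_\rho<\eta\ell^{k+3/2}$, and put

$$X:=\|\nabla e\|_\rho,\qquad R:=h^kd^{1/2}=M^{1/2}\ell^{k+1}.$$

Then $\ell^{-1/2}\|e\|_\rho\le\eta R$. Note that $\nabla e=-\nabla y_h$. For small $\eta$, inequality (3.2) on $(T-d,T)$ gives

$$X\ge cR,\quad\text{with }c\text{ independent of }M.\tag{4.8}$$

We now show that the discrete equations force $X$ to be much smaller. Apply Lemma 3.3 with $\alpha=1$, $w=e$, and $\Phi:=d^{k+1}(\rho-\rho(0))$. By (4.8) we have $W\le CX$. The function

$$v:=I_h(\rho e-\Phi)=\rho e-\Phi-\xi$$

belongs to $V_h^0$. Testing (4.7) with it yields

$$X^2-\tfrac1{2d}\|e\|_\rho^2\le b(e,\rho e)=b(e,\Phi)+b(e,\xi)-b_\theta(e,v).\tag{4.9}$$

We estimate the terms one by one. First, $\frac1{2d}\|e\|_\rho^2\le C\eta X^2$. Next, (3.3) gives

$$\ell^{1/2}\|e_t\|_\rho\le CX,\qquad |b(e,\xi)|\le CM^{-1}X^2 .$$

The trace inequality on $(T-\ell,T)$ shows that

$$\|e(T)\|^2_{L^2(\Omega)}\le C\big(\ell^{-1}\|e\|^2_\rho+\|e\|_\rho\|e_t\|_\rho\big)\le C\eta X^2 .$$

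We have $\nabla\Phi=0$, $0\le\Phi\le d^{k+1}\rho$, $\Phi'=d^k\rho$, and $d^{k+1}\le C_MX$. Integration by parts in time therefore gives

$$|b(e,\Phi)|\le Cd^{k+1}\big(\|e(T)\|_{L^2(\Omega)}+d^{-1/2}\|e\|_\rho\big)\le C_M\eta^{1/2}X^2 .$$

It remains to treat the stabilization. For $k=1$ we have $\Delta e=0$ on each simplex. For $k\ge2$, an inverse estimate gives $\theta_K\|\Delta e\|_K\le Ch\|\nabla e\|_K$. Moreover,

$$v_t=\rho(e_t+e/d-d^k)-\xi_t,$$

so that $\|v_t\|_{1/\rho}\le C_M\ell^{-1/2}X$. Consequently $|b_\theta(e,v)|\le C_M(h/\ell)X^2$.

Inserting these bounds into (4.9), we arrive at

$$X^2\le\big(CM^{-1}+C_M\eta^{1/2}+C_Mh/\ell\big)X^2 .$$

Choose $M$ large, then $\eta$ small, and then $h_0$ small. It follows that $X=0$, which contradicts (4.8). □

Together, Corollary 4.2 and Theorem 4.3 determine the exact order of the Galerkin method. The function $q$ is no exception in this respect.

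**Corollary 4.4.** *Fix a sequence of transversal meshes with $h\to0$. In the Banach space of all $y\in C^{k+1}(\bar Q)$ that satisfy the initial and boundary conditions, the functions with*

$$0<\limsup_{h\to0}h^{-r_k}\|y-G_hy\|_{\infty,2}<\infty$$

*form an open and dense set.*

*Proof.* By (4.5), the upper limit is a continuous seminorm. By Theorem 4.3, its kernel is a proper subspace. □

### 4.3 Sharpness in $L^2(Q)$

**Theorem 4.5.** *For every $\Omega$ and $k$ there is a family of transversal meshes, with $\sigma$ independent of $h$, on which $\|q-G_hq\|\ge ch^{r_k}$ for all small $h$.*

*Proof.* Start from a quasi-uniform mesh of equal time slabs in which each simplex has its vertices on the two planes bounding one slab. Such a mesh is obtained by subdividing prisms. Apply Lemma 2.2 with $\delta_a=\delta_0$ if $t_a/\ell\in[0,2]+4\mathbb Z$, and with $\delta_a=\delta$ otherwise. For fixed $\delta\in(0,\delta_0]$, this gives a transversal family. The constants below do not depend on $\delta$.

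Let $\psi$ be smooth and $4$-periodic with $\psi^{(k+1)}=-1$ on $[-\frac12,\frac52]$. Put

$$\tilde q(t):=q(t)+\ell^{k+1}\psi(t/\ell)+a_0+a_1t ,$$

where $a_0,a_1=O(\ell^{k+1})$ are chosen so that $\tilde q=q$ at $t=0$ and $t=T$. Then $|\tilde q^{(k+1)}|\le C$. We claim that

$$|\nabla I_h\tilde q|\le C\delta h^k.\tag{4.10}$$

On a simplex that has a vertex with $\delta_a=\delta_0$, the function $\tilde q$ is a polynomial of degree $k$ in $t$, so the gradient vanishes. On any other simplex, the Lagrange nodes lie within $\delta h$ of $k+1$ equally spaced time levels. Let $\pi(t)$ interpolate $\tilde q$ at these levels. Since $|(\tilde q-\pi)'|\le Ch^k$, the nodal values of $\tilde q-\pi$ are $O(\delta h^{k+1})$. This proves (4.10).

The function $z:=q-I_h\tilde q$ vanishes at $t=0,T$ and satisfies $\|z\|+\|z_t\|\le C\ell^k$. For $e:=q-G_hq$, integration by parts gives

$$\|\nabla e\|^2\le b(e,e)=b(e,z)\le C\ell^k\|e\|+C\delta h^k\|\nabla e\| .$$

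Hence $\|\nabla e\|^2\le C\ell^k\|e\|+C\delta^2h^{2k}$.

Near the intervals $\ell\,(4j+\frac12,4j+\frac32)$, the mesh is transversal with constants independent of $\delta$. We square (3.2) and sum over these intervals, whose number is about $T/(4\ell)$:

$$c\ell^{2k+2}\le\|e\|^2+C\ell\|\nabla e\|^2\le\|e\|^2+C\ell^{k+1}\|e\|+C\delta^2\ell^{2k+2}.$$

For small $\delta$, this implies $\|e\|\ge c\ell^{k+1}$. □

## 5 Order of convergence: constrained and regularized problems

### 5.1 The projection formula

**Theorem 5.1.** *Consider (P) or (P$_{con}$) on a transversal mesh with $h\le h_0$, where $h_0$ depends on $\kappa$. Then (2.2) has a unique solution, and*

$$\|u-u_h\|_{\infty,2}+\|y-y_h\|_{\infty,2}+\|p-p_h\|_{\infty,2}\le C\big(|||y-G_hy|||+|||p-\tilde G_hp|||\big).$$

*In particular, the error is $O(h^{k/(2k+1)})$ for all data. If $1\le m\le k$ and $y,p\in H^{m+1}(Q)$ have derivatives of order $m+1$ in $L^\infty(0,T;L^2(\Omega))$, it is $O(h^{m+k/(2k+1)})$.*

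*Proof.* By (4.6) and time reversal, $S_h\to S$ and $\tilde S_h\to S^*$ in the norm of operators from $L^2(Q)$ to $L^\infty(0,T;L^2(\Omega))$. In particular, they are uniformly bounded in this norm. For small $h$, the operator $B_h:=\kappa+\tilde S_hS_h$ thus satisfies $(B_hv,v)\ge\frac\kappa2\|v\|^2$.

System (2.2) is equivalent to the variational inequality

$$\big(B_hu_h+\tilde S_h(S_hf-y_d),\,v-u_h\big)\ge0\quad\text{for all admissible }v,$$

with $u_h$ admissible. By Stampacchia's theorem it has a unique solution.

Put $\hat p:=\tilde S_h(S_h(u+f)-y_d)=\tilde G_hp-\tilde S_h(y-G_hy)$. Adding the discrete inequality with $v=u$ and the continuous one with $v=u_h$ gives

$$(B_h(u-u_h),u-u_h)\le(\hat p-p,u-u_h).$$

Hence $\|u-u_h\|\le C(\|y-G_hy\|+\|p-\tilde G_hp\|)$. The estimate now follows from the identities

$$y-y_h=(y-G_hy)+S_h(u-u_h),\qquad p-p_h=(p-\tilde G_hp)+\tilde S_h(y-y_h)\tag{5.1}$$

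and from $|u-u_h|\le|p-p_h|/\kappa$. The rates follow from Corollary 4.2. □

No assumption on the active set enters this theorem. However, the kink in the projection usually limits the regularity of $y$, so $m=1$ is the most relevant case for (P$_{con}$).

**Theorem 5.2.** *There are polynomial data for (P) such that, on every transversal mesh with $h\le h_0$,*

$$ch^{r_k}\le\|u-u_h\|_{\infty,2}\le Ch^{r_k},\qquad \|u-u_h\|\ge c\,h^{k+2k/(2k+1)} .$$

*On a suitable transversal family, $\|u-u_h\|\ge ch^{r_k}$. If $N\le2$, the same holds for (P$_{con}$) with any fixed constant bounds $u_a<\min u$ and $u_b>\max u$, once $h$ is sufficiently small.*

*Proof.* Take $p(t)=q(T-t)$, $u=-p/\kappa$, $y=0$, $f=-u$, and $y_d=p_t-c_0p$. Then (2.1) holds, and the upper bound is Theorem 5.1. By (5.1),

$$p-\tilde G_hp=-B_h(u-u_h).$$

The operators $B_h$ are uniformly bounded in $L^2(Q)$ and in $L^\infty(0,T;L^2(\Omega))$. The lower bounds thus follow from Theorems 4.3 and 4.5 after time reversal.

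For $N\le2$, an inverse estimate gives $\|p_h-I_hp\|_{L^\infty(Q)}\le Ch^{r_k-N/2}\to0$. For small $h$, the discrete solution of (P) therefore satisfies the bounds, and so it solves the discrete system for (P$_{con}$). □

### 5.2 The regularized projection formula

In [11], the sign function in $\max(a,b)=\frac12(a+b+\operatorname{sign}(a-b)(a-b))$, and likewise in $\min(a,b)$, is modified on $[-\varepsilon,\varepsilon]$ by at most one. The resulting smooth projection satisfies

$$|\mathbb P^{(\varepsilon)}\{z\}-\mathbb P\{z\}|\le\varepsilon.\tag{5.2}$$

It is not monotone, but we only need (5.2) and continuity in $z$.

**Corollary 5.3.** *Under the assumptions of Theorem 5.1, system (2.2) with $\mathbb P$ replaced by $\mathbb P^{(\varepsilon)}$ has a solution for every $\varepsilon>0$. Each solution satisfies*

$$\|u_h^\varepsilon-u_h\|_{\infty,2}+\|y_h^\varepsilon-y_h\|_{\infty,2}+\|p_h^\varepsilon-p_h\|_{\infty,2}\le C\varepsilon .$$

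*Proof.* By coercivity of $B_h$ and the uniform bounds on $S_h$ and $\tilde S_h$, the solution of (2.2) depends Lipschitz continuously on $f$. This holds from $L^2(Q)$ to $L^\infty(0,T;L^2(\Omega))$, uniformly in $h$.

For $z\in V_h^T$ put $r(z):=\mathbb P^{(\varepsilon)}\{-z/\kappa\}-\mathbb P\{-z/\kappa\}$. Let $\Lambda(z)$ be the adjoint state of (2.2) with $f$ replaced by $f+r(z)$. The solutions of the regularized system correspond to the fixed points of $\Lambda$. This map is continuous and has bounded range in the finite-dimensional space $V_h^T$, so Brouwer's theorem provides a fixed point. The estimate follows from (5.2) and the Lipschitz dependence on $f$. □

Thus the choice $\varepsilon=o(h^{r_k})$ preserves both the upper bound and the lower bound in $L^\infty(0,T;L^2(\Omega))$.

## 6 Example

We close with a simple mesh on which the leading term of the error can be computed. It shows that the loss of order is in general not confined to a boundary layer.

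Let $k=N=1$, $Q=(0,1)^2$, $h=1/n$, $\tau=h/2$, and $t_j=j\tau$. On the line $x=ih$ we place vertices at the times $t_j$ with $j\equiv i$ modulo 2, and at $t=0,1$. Each vertical strip is triangulated by the zigzag line through the times $t_0,t_1,t_2,\dots$. All interior edges are inclined, so the mesh is transversal.

**Theorem 6.1.** *On these meshes, the function $y=t^2/2$ satisfies*

$$16\,h^{-4/3}(G_hy-y)\rightharpoonup\exp(-c_0t)\quad\text{weakly in }L^2(Q)\text{ as }h\to0 .$$

*Proof.* If we solve the Galerkin problem on one strip and reflect the result, we obtain a solution on $Q$. By uniqueness, $G_hy$ is symmetric about every line $x=ih$.

For a function $v\in V_h^0$ with this symmetry, let $v_j$ be its values along the zigzag line, and put $v_j'':=(v_{j+1}-2v_j+v_{j-1})/\tau^2$. The triangle with vertices at the times $t_{j-1},t_j,t_{j+1}$ has area $h\tau$, and $\partial_xv=\pm\tau^2v_j''/(2h)$ on it. On the bottom triangle, $\partial_xv=0$. If $w$ is another such function and $v$ vanishes near $t=1$, then

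$$(\partial_xw,\partial_xv)=\lambda^3\sum_{j\ge1}\tau\,w_j''v_j'',\qquad \lambda:=\Big(\frac{\tau^4}{4h^2}\Big)^{1/3}=\frac{h^{2/3}}4=\frac\ell4.\tag{6.1}$$

This is the hidden fourth order term.

Put $e:=y-G_hy$. By (4.5), $|||e|||\le C\ell^2$. Symmetry and an inverse estimate then give $|e|\le C\ell^2$ pointwise. Let $E_h(s)$ interpolate the values of $\lambda^{-2}e$ along the zigzag line at the points $s=t_j/\lambda$. The functions $E_h$ are uniformly bounded. By the formula for $\partial_xv$, their second difference quotients are bounded in $L^2$ on every unit interval.

Along a subsequence, $\lambda^{-2}e(x,\lambda s)$ therefore converges locally uniformly to a bounded function $E\in H^2_{loc}[0,\infty)$ with $E(0)=0$. The second difference quotients converge weakly to $E''$. We test the Galerkin equations with the interpolant of $\gamma(t/\lambda)$, where $\gamma\in C_c^\infty[0,\infty)$ and $\gamma(0)=0$. Dividing by $\lambda^2$ and using (6.1), we obtain in the limit

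$$\int_0^\infty E'\gamma+(E''-1)\gamma''\,ds=0 .$$

This means $E'+E''''=0$ and $E''(0)=1$. The only bounded solution with $E(0)=0$ is

$$E(s)=\exp(-s)-1 .$$

In particular, the whole sequence converges.

It remains to follow the offset $E(\infty)=-1$ through the cylinder. For $\psi\in C^\infty[0,1]$, let $z(t)$ solve $-z'+c_0z=\psi$ with $z(1)=0$. Let $\beta$ be smooth with $\beta(0)=0$ and $\beta=1$ on $[1,\infty)$. For fixed $L\ge1$, put $g(t):=z(t)\beta(t/(L\lambda))$.

We have $|g''|\le C(L\lambda)^{-2}$ for $t\le L\lambda$, and $|g''|\le C$ otherwise. Summing over intervals of length $\ell$, and using $h=\ell^{3/2}$, we find

$$|b(e,g)|=|b(e,g-I_hg)|\le C\ell^2(L^{-1}+\ell).$$

On the other hand, $b(e,g)=(e,-g'+c_0g)$, so that

$$\lambda^{-2}b(e,g)=\lambda^{-2}(e,\psi)-z(0)\int_0^1E(Ls)\beta'(s)\,ds+o(1)\quad\text{as }h\to0 .$$

Letting first $h\to0$ and then $L\to\infty$ gives

$$\lambda^{-2}(e,\psi)\to-z(0)=-\int_0^1\exp(-c_0t)\psi(t)\,dt .$$

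The functions $\lambda^{-2}e$ are bounded and $2h$-periodic in $x$, so their weak limits do not depend on $x$. Since $\lambda^2=h^{4/3}/16$, the proof is complete. □

## References

[1] A. K. Aziz and P. Monk. Continuous finite elements in space and time for the heat equation. *Math. Comp.*, 52:255–274, 1989.

[2] I. Babuška and M. Suri. On locking and robustness in the finite element method. *SIAM J. Numer. Anal.*, 29:1261–1293, 1992.

[3] T. Dupont. Galerkin methods for first order hyperbolics: an example. *SIAM J. Numer. Anal.*, 10:890–899, 1973.

[4] P. Grisvard. *Elliptic Problems in Nonsmooth Domains.* Pitman, Boston, 1985.

[5] M. Hinze. A variational discretization concept in control constrained optimization: the linear-quadratic case. *Comput. Optim. Appl.*, 30:45–61, 2005.

[6] C. Johnson, U. Nävert, and J. Pitkäranta. Finite element methods for linear hyperbolic problems. *Comput. Methods Appl. Mech. Engrg.*, 45:285–312, 1984.

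[7] U. Langer and A. Schafelner. Space-time finite element methods for parabolic evolution problems with non-smooth solutions. arXiv:1903.02350, 2019.

[8] U. Langer and A. Schafelner. Simultaneous space-time finite element methods for parabolic optimal control problems. arXiv:2103.01688, 2021.

[9] U. Langer, O. Steinbach, F. Tröltzsch, and H. Yang. Unstructured space-time finite element methods for optimal control of parabolic equations. *SIAM J. Sci. Comput.*, 43:A744–A771, 2021.

[10] R. Löscher, M. Reichelt, and O. Steinbach. Space-time tensor-product finite element methods for parabolic problems. arXiv:2607.19107, 2026.

[11] I. Neitzel, U. Prüfert, and T. Slawig. A smooth regularization of the projection formula for constrained parabolic optimal control problems. *Numer. Funct. Anal. Optim.*, 32:1283–1315, 2011.

[12] J. A. Nitsche and A. H. Schatz. Interior estimates for Ritz–Galerkin methods. *Math. Comp.*, 28:937–958, 1974.

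[13] A. H. Schatz. An observation concerning Ritz–Galerkin methods with indefinite bilinear forms. *Math. Comp.*, 28:959–962, 1974.

[14] L. R. Scott and S. Zhang. Finite element interpolation of nonsmooth functions satisfying boundary conditions. *Math. Comp.*, 54:483–493, 1990.

[15] O. Steinbach. Space-time finite element methods for parabolic problems. *Comput. Methods Appl. Math.*, 15:551–566, 2015.

[16] R. Stevenson and J. Westerdiep. Stability of Galerkin discretizations of a mixed space-time variational formulation of parabolic evolution equations. *IMA J. Numer. Anal.*, 41:28–47, 2021.

[17] F. Tröltzsch. *Optimal Control of Partial Differential Equations: Theory, Methods and Applications.* AMS, Providence, 2010.
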